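# On the approximability of categorical and quantitative association rules

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a database with $m$ tuples and $d$ attributes, an optimal association rule with a prescribed head can be found in time $m^{O(d)}$. We determine how much must be given up to lower this exponent. For numeric attributes and $0<\varepsilon\le1$, time $2^{O(d)}m^{O(\varepsilon^{-1}\log(2/\varepsilon))}$ suffices to find at most $2^{\varepsilon d}$ disjoint rules that together have the support and confidence of the best rule. Unless FPT = W[1], no algorithm running in time $f(d)m^{O(1)}$ comes within a factor $2^{o(d)}$ of the best support, even if it may return $2^{o(d)}$ rules of very low confidence (with $o(d)$ taken in the computable sense).

If $k$-Clique needs time $n^{\Omega(k)}$, we also determine, up to a constant factor, the exponent of $m$ needed to come within a factor $2^{\varepsilon d}$ by one rule or by disjoint rules. It is $\Theta(1/\varepsilon)$ for rules of confidence 1 and $\Theta(\varepsilon^{-1}\log(2/\varepsilon))$ in general, for large $d$ and $\varepsilon\ge d^{\gamma-1}$, with any fixed $\gamma>0$. For constant-depth circuits these lower bounds are unconditional. Categorical attributes, in contrast, admit a parameterized approximation scheme. This follows from a trichotomy for all hereditary languages of conditions.

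## 1 Introduction

A quantitative association rule [18] describes a group of tuples by conditions on their attributes, and says that a consequence tends to hold in that group. An example from a bank database is

$$(age\in[30,45]),\ (balance\notin[0,2000])\ \Rightarrow\ (loan=yes).$$

Its *support* is the fraction of all customers who satisfy both sides. Its *confidence* is the fraction of those satisfying the body who also satisfy the head. Often the head is chosen in advance, and one looks for a body that meets a threshold on each index [3, 9].

Angiulli, Ianni and Palopoli [1] set out to locate the sources of hardness in rule induction. They showed that most versions of the problem are NP-complete, and that the problem is solvable in logarithmic space when the schema is fixed or the database is boolean and sparse. Their fixed schema algorithm tries all rules, which takes time $m^{\Theta(d)}$ for $m$ tuples and $d$ attributes. This leaves two questions. Can $d$ be taken out of the exponent at a moderate loss in quality, as discretization of numeric attributes [18] tries to do? And are quantitative rules harder than categorical ones, a difference that the bounds in [1] do not detect?

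The closest earlier work concerns interval rules of confidence 1. Maximizing their support is the *maximum box* problem, which is NP-hard [7]. Liu and Nediak [14] gave a factor 2 approximation in the plane, and range trees yield a factor $(\log m)^{O(d)}$ in general. Giannopoulos, Knauer, Wahlström and Werner [10] proved that the problem is W[1]-hard in $d$. Their reduction has a gap of $1+\Theta(1/d)$, and so excludes an approximation scheme with time $f(d,\varepsilon)m^{O(1)}$. We know of no earlier result that excludes even a factor 2 in time $f(d)m^{O(1)}$.

We answer both questions for rules with a prescribed head.

- **The loss is exponential in $d$, with base arbitrarily close to 1.** A factor $2^{\varepsilon d}$ is achievable in time $f(d)m^{O(1)}$ for every fixed $\varepsilon>0$. A factor $2^{o(d)}$, in the computable sense, is not, unless FPT = W[1].
- **The tradeoff between time and loss is tight.** Suppose that $k$-Clique needs time $n^{\Omega(k)}$, and fix $\gamma>0$. For large $d$ and losses $2^{\varepsilon d}$ between $2^{d^\gamma}$ and $2^d$, the best exponent of $m$ is $\Theta(1/\varepsilon)$ for confidence 1. For arbitrary confidence it is $\Theta(\varepsilon^{-1}\log(2/\varepsilon))$. The output may be one rule or a set of disjoint rules.
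- **Categorical rules are easier.** Their support and confidence can both be approximated within $1-\eta$ in time $f(d,\eta)m^{O(1)}$. More generally, three patterns decide the complexity of every hereditary language of conditions.

Several ingredients are known. The decomposition in Theorem 3.1 is a range tree of large degree [4], counted as in [16]; see also [5]. The encoding of a symbol by two coordinates comes from [10]. Locally decodable codes were used to create gaps for Clique in [12, 13], and [19] derives inapproximability of Clique from its exact hardness. Our reduction needs no local testing. Negative tuples enforce hard constraints, so it is enough that the code tolerates erasures. We can therefore use a Reed–Muller code of constant rate, and this is what makes the exponents tight.

Section 2 gives definitions. Section 3 proves the threshold, and Section 4 applies it to sparse databases. Section 5 determines the fixed schema exponents. Section 6 treats categorical attributes and other languages.

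## 2 Preliminaries

Logarithms are in base 2, and $f,g$ denote computable functions. We write

$$\ell(\varepsilon)=\varepsilon^{-1}\log(2/\varepsilon).$$

**Definition 2.1** A *database* $T$ is a multiset of $m$ tuples over attributes $A_1,\dots,A_d$. Each tuple is marked *positive* or *negative*, according to whether it satisfies the head. As in [1], an *atomic condition* is $A\in[l,u]$ or $A\notin[l,u]$ for a numeric attribute, and $A=u$ or $A\ne u$ for a categorical one. A null value satisfies no atomic condition.

Only the order of numeric values matters, so we take them to be integers of $O(\log m)$ bits.

**Definition 2.2** A *rule* is given by its body $B$, a conjunction with at most one atomic condition per attribute. Its *extent* $T_B$ consists of the tuples that satisfy $B$, which it is said to *cover*. The extent of a set of rules is the union of their extents. The set is *disjoint* if these extents are pairwise disjoint.

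**Definition 2.3** Let $U$ be an extent and let $U^+$ be its positive part. The *support* is $|U^+|/m$, the *confidence* is $|U^+|/|U|$, and the *profile* is the pair $(|U|,|U^+|)$. A rule is *exact* if its confidence is 1.

In a given database, the profile also determines gain, laplace, entropy and chi-square.

**Definition 2.4** An instance $\langle T,\sigma,c\rangle$, with $0<\sigma,c\le1$, is *feasible* if some rule has support at least $\sigma$ and confidence at least $c$. An *$R$-solution* is a disjoint set of at most $R$ rules with support at least $\sigma/R$ and confidence at least $c/2$. An *$R$-approximation* is a deterministic algorithm that returns an $R$-solution on every feasible instance.

**Remark.** The definition allows three relaxations at once, which strengthens the lower bounds. Our algorithms need fewer. They return either a single rule, or a rule set that meets both thresholds in full.

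### 2.1 Complexity classes

A parameterized problem is in FPT if it can be solved in time $f(k)$ times a polynomial in the input length, where $k$ is the parameter. For databases the parameter is $d$. Deciding whether a graph has a $k$-clique is W[1]-complete. So is *Multicoloured Independent Set*, which asks for an independent set with one vertex in each of $k$ given classes [6].

**Definition 2.5** Let $\mathrm{cl}(k)$ be the infimum of all $\alpha$ such that $k$-cliques in $n$-vertex graphs can be detected in deterministic time $O(n^\alpha)$. Put $\kappa=\liminf_k \mathrm{cl}(k)/k$.

Thus $0\le\kappa\le1$. By "$k$-Clique needs time $n^{\Omega(k)}$" we mean $\kappa>0$. The recently reported subexponential algorithms for 3-SAT are not known to refute this assumption or FPT $\ne$ W[1]; see [15, 19]. We do not use the Exponential Time Hypothesis.

## 3 General complexity results

Throughout Sections 3 to 5, all attributes are numeric.

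**Theorem 3.1** *Let $T$ be a database, with or without nulls. Let $L$ be an integer with $1\le L\le d$, and put $N=(2e(1+d/L))^L$. In time $2^{O(d)}m^{2d/L+O(1)}$ one can compute:*

*(a) a list of rules such that the extent of every rule is a disjoint union of at most $N$ extents from the list;*

*(b) a list of disjoint rule sets, each of size at most $N$, in which the profile of every single rule occurs.*

**Proof.** Put $b=\lceil m^{1/L}\rceil$. Given a set of tuples and an attribute $A$, sort the $r$ tuples that are not null on $A$. The values in positions $\lceil jr/b\rceil$, for $j=1,\dots,b$, are the *pivots*. They divide these tuples into at most $2b$ nonempty *buckets*. A bucket either consists of the tuples equal to one pivot, or is *open*, lying strictly between consecutive pivots or below the first. An open bucket has fewer than $r/b$ tuples. A *run* is a sequence of consecutive buckets, and its *span* is the interval from its least to its greatest value.

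We build a tree of nodes $(B,i,\lambda)$ with $|T_B|\le b^\lambda$. The root has the empty body, $i=1$ and *level* $\lambda=L$. Nodes with $i=d+1$ are *final*. Any other node has the following children, defined from the buckets of $T_B$ on $A_i$.

1. For each run, there is a child $(B',i+1,\lambda)$. Here $B'$ is $B$ with the condition "$A_i\in$ span" in place of any previous condition on $A_i$.
2. If $B$ has no condition on $A_i$, there is a child $(B,i+1,\lambda)$, and for each run a child $(B\wedge A_i\notin\text{span},\,i+1,\lambda)$.
3. For each open bucket, there is a child $(B',i,\lambda-1)$, where $B'$ restricts $A_i$ to the span of that bucket.

An open bucket is nonempty and has fewer than $b^{\lambda-1}$ tuples, so levels stay positive. A path therefore has at most $d$ steps of kinds 1 and 2, with $O(b^2)$ choices each, and fewer than $L$ steps of kind 3, with at most $b$ choices each. The tree has $2^{O(d)}b^{2d+L}=2^{O(d)}m^{2d/L+1}$ nodes.

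A *selection* is a subtree containing the root in which every node keeps at most four children, with pairwise disjoint extents. Its final nodes form a disjoint rule set.

(a) The list consists of the bodies of the final nodes. Given a rule $B^*$, we build a selection from the top. Consider a node $(B,i,\lambda)$. If $B^*$ does not use $A_i$, keep only $(B,i+1,\lambda)$. Otherwise let $C$ be its condition on $A_i$. Call a bucket *full* if all its tuples satisfy $C$, and *mixed* if only some do. Mixed buckets are open. Keep their children of kind 3, and cover exactly the full buckets with as few disjoint children of kinds 1 and 2 as possible. The final nodes obtained in this way partition $T_{B^*}$.

Let $\beta\le2$ be the number of times the truth value of $C$ changes along the sorted tuples of the node. There are at most $\beta$ mixed buckets, and their own values of $\beta$ sum to at most $\beta$. If $B$ has no condition on $A_i$, at most one child is needed for the full buckets, since they form a run or the complement of a run. Otherwise the node came from a mixed bucket, so $\beta\ge1$ and the full buckets form at most $\beta$ runs. Hence we do get a selection.

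Moreover, from a node of level $\lambda$ at which work on $A_i$ starts, we pass to $A_{i+1}$ at most once at level $\lambda$ and at most twice at each lower level. The number of final nodes is thus at most

$$|\{x\in\mathbb Z^d:\|x\|_1\le L\}|\le 2^L\binom{d+L}{L}\le N .$$

(b) Work upwards from the final nodes. For each node and each of the at most $(m+1)^2$ profiles, compute a selection below that node which has that profile and the fewest final nodes. Profiles of disjoint sets add, so this takes time $m^{O(1)}$ per node. By the proof of (a), every profile of a rule is reached at the root with at most $N$ final nodes. □

**Corollary 3.1** *Let $0<\varepsilon\le1$ and $0<\eta<1$. On a feasible instance, each of the following can be found in time $2^{O(d)}m^{O(\ell(\varepsilon))}$:*

*(i) a disjoint set of at most $2^{\varepsilon d}$ rules with support at least $\sigma$ and confidence at least $c$;*

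*(ii) one rule with support at least $\eta\sigma2^{-\varepsilon d}$ and confidence at least $(1-\eta)c$.*

*For fixed $\varepsilon$ and databases without nulls, polynomial time suffices.*

**Proof.** Put $x=8\ell(\varepsilon)$. If $d<x$, try all rules. Otherwise take $L=\lfloor d/x\rfloor$, so that $x\le d/L\le2x$. The function $y^{-1}\log(2e(1+y))$ is decreasing, and

$$2e(1+x)\le93/\varepsilon^2\le(2/\varepsilon)^8=2^{\varepsilon x}.$$

Hence $N\le2^{\varepsilon d}$, and (i) follows from Theorem 3.1(b).

For (ii), decompose a feasible rule as in Theorem 3.1(a). If it covers $p$ positive tuples, discard the pieces with fewer than $\eta p2^{-\varepsilon d}$ of them. At least $(1-\eta)p$ positive tuples remain, so some remaining piece has confidence at least $(1-\eta)c$.

Finally, suppose there are no nulls. If $m>2^{\varepsilon d}$, the time bound is already polynomial. Otherwise use as pieces the at most $m$ rules that fix every attribute to its value in one tuple. Every extent is a disjoint union of their extents, and a knapsack computation over profiles replaces Theorem 3.1(b). □

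The lower bounds pass through an intermediate problem.

**Definition 3.1** A *system* has $D$ positions, an alphabet of $Q$ symbols, and a set of partial assignments called *nogoods*. It is *satisfiable* if some total assignment extends no nogood. It is *strongly unsatisfiable* if every assignment to at least $D/32$ positions extends a nogood.

**Lemma 3.1** *Let $k\ge2$ and $a,\Delta,\rho\ge1$ be integers with $\binom{a+\Delta}{a}\ge k$, and let $q>64(\Delta+2)$ be a prime. From an $n$-vertex graph $G$ one can build, in time $g(D)Q^{O(\rho\Delta)}$, a system with*

$$D=64\rho q^a,\qquad Q\le q\cdot\max\{64\rho,\,n^{1/\rho}\},$$

*whose nogoods have size at most $2\rho(\Delta+1)$. It is satisfiable if $G$ has a $k$-clique, and strongly unsatisfiable otherwise.*

**Proof.** Let $Q$ be the least power of $q$ that is at least $\max\{64\rho,n^{1/\rho}\}$. The alphabet is $\mathbb F_Q$. Identify the vertices with distinct univariate polynomials of degree less than $\rho$ over $\mathbb F_Q$. Fix $Y\subseteq\mathbb F_Q$ of size $64\rho$. The positions are the pairs $(y,z)\in Y\times\mathbb F_q^a$. Those with the same $y$ form a *layer*.

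Since $\Delta<q$, the monomials of total degree at most $\Delta$ are linearly independent as functions on $\mathbb F_q^a$. So there are points $z_1,\dots,z_k\in\mathbb F_q^a$ at which any $k$ values in $\mathbb F_Q$ can be interpolated by a polynomial of total degree at most $\Delta$.

A *reading of $j$* is a partial assignment that uses $\rho$ layers. In each of them it assigns $\Delta+1$ points, other than $z_j$, of one line through $z_j$. Its *value* is computed in two steps. In each layer, interpolate along the line with degree at most $\Delta$ and evaluate at $z_j$. Then interpolate these $\rho$ results by a polynomial in $y$ of degree less than $\rho$.

A nogood is a union of compatible readings of two indices $j\ne j'$ whose values are not a pair of adjacent vertices. All nogoods can be listed within the stated time.

($\Rightarrow$) Let $u_1,\dots,u_k$ be a clique. For each $y$, choose $F_y$ of total degree at most $\Delta$ with $F_y(z_j)=u_j(y)$ for all $j$. Assign $F_y(z)$ to $(y,z)$. Every reading of $j$ within this assignment has value $u_j$, so the assignment extends no nogood.

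($\Leftarrow$) Suppose $\tau$ assigns at least $D/32=2\rho q^a$ positions and extends no nogood. Layers with fewer than $q^a/64$ assigned points contribute fewer than $\rho q^a$ positions. So at least $\rho$ layers have $q^a/64$ or more assigned points.

Consider such a layer and an index $j$. The $(q^a-1)/(q-1)$ lines through $z_j$ partition the other points. On one of them, the number of assigned points other than $z_j$ is at least

$$\Big(\frac{q^a}{64}-1\Big)\frac{q-1}{q^a-1}\ \ge\ \frac{q-1}{64}-1\ \ge\ \Delta+1 .$$

Thus $\tau$ contains a reading of every $j$. Fix one for each $j$. Their values are $k$ pairwise adjacent vertices. □

**Lemma 3.2** *Consider a system whose nogoods have size at most $s$, where $4\le s\le D/8$. Put $P=\binom D{2s}$. In time $g(D)Q^{O(s)}$ one can build databases $T_0$ and $T_1$, without nulls and with $2D$ attributes, having the following properties.*

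*If the system is satisfiable, some rule covers $P$ positive tuples in each database, is exact in $T_0$, and has confidence at least $1-2^{1-s}$ in $T_1$.*

*If the system is strongly unsatisfiable, then for every $R$:*

*(a) in $T_0$, any set of at most $R$ rules with confidence above $4^{-D}$ covers at most $R\,2^{-10s}P$ positive tuples;*

*(b) in $T_1$, any disjoint set of at most $R$ rules with confidence at least $2^{1-s}$ covers at most $2R\,(4s/D)^sP$ positive tuples.*

**Proof.** Number the symbols $1,\dots,Q$. Position $i$ gets two attributes $X_i,X_i'$ with values in $\{0,\dots,Q\}$. In a point of $\{0,\dots,Q\}^{2D}$, a position is *blank* if its pair of values is $(0,0)$. It *carries* the symbol $v$ if the pair is $(v,Q+1-v)$. It *overflows* if the two values sum to more than $Q+1$. A partial assignment is encoded by the point that carries its symbols and is blank elsewhere.

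A point is *forbidden* if it has at most $3s$ non-blank positions, and either some position overflows or the symbols it carries extend a nogood.

The database $T_0$ contains:

- one positive tuple for each partial assignment of size $2s$, giving $PQ^{2s}$ positive tuples in all;
- $M=4^DPQ^{2s}$ negative copies of each forbidden point.

To define $T_1$, put

$$\Gamma=P\Big/\binom Ds=\prod_{i=0}^{s-1}\frac{D-s-i}{2s-i}.$$

Each numerator is at least $D/2$. The product of the denominators is at most $(2s)^s$, and also at most $4^ss!$. Hence

$$\Gamma\ge\Big(\frac D{4s}\Big)^s\ge2^s,\qquad \Gamma\ge\frac{(D/8)^s}{s!}.\tag{1}$$

The database $T_1$ is $T_0$ together with $\mu=\lceil\Gamma/2^s\rceil$ negative copies of the encoding of each partial assignment of size $s$. Both databases can be built within the stated time.

(*Satisfiable case*) Let $(v_1,\dots,v_D)$ extend no nogood, and take the rule

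$$\bigwedge_{i=1}^D\big(X_i\in[0,v_i]\ \wedge\ X'_i\in[0,Q+1-v_i]\big).$$

In a covered point, position $i$ cannot overflow and can carry only $v_i$. So the rule covers exactly $P$ positive tuples and no forbidden point. In $T_1$ it covers $\mu P/\Gamma\le2^{1-s}P$ negative tuples.

(*Strongly unsatisfiable case*) A rule or rule set that covers a forbidden point has confidence at most $4^{-D}$. Consider a rule $B$ that covers a positive tuple $t$ and no forbidden point. Say that position $i$ *admits* a pair of values if the pair satisfies the conditions of $B$ on $X_i$ and $X_i'$. Overwriting positions of $t$ by admitted pairs gives another point that satisfies $B$.

No position admits two symbols $v<v'$. Otherwise it would admit $(v',Q+1-v)$, which overflows, and writing this pair into $t$ would give a forbidden point. The admitted symbols therefore form a partial assignment $\tau$.

If $\tau$ extended a nogood, writing that nogood into $t$ would give a forbidden point, because $2s+s=3s$. Hence $|\tau|<D/32$, and $B$ covers at most $\binom{|\tau|}{2s}\le32^{-2s}P$ positive tuples. This proves (a).

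For (b), let $K$ be the set of positions that do not admit the blank pair. Each of them carries a symbol in $t$. Put $h=|\tau|-|K|$ and $j=2s-|K|$. The partial assignments covered by $B$ are exactly the restrictions of $\tau$ whose domain includes $K$. So $B$ covers $\binom hj$ positive tuples.

If $j\le s$, this number is at most $\binom Ds=P/\Gamma$. If $j>s$, then $B$ also covers $\mu\binom h{j-s}$ negative tuples. By (1),

$$\frac{\mu\binom h{j-s}}{\binom hj}\ \ge\ \mu\,\frac{s!}{h^s}\ \ge\ 2^{-s}\Big(\frac D8\Big)^s\Big(\frac{32}D\Big)^s=2^s .$$

Thus every rule on $T_1$ either covers at most $P/\Gamma$ positive tuples or has confidence at most $2^{-s}$. In a disjoint set of confidence at least $2^{1-s}$, rules of the second kind account for at most half of the positive tuples. The set therefore covers at most $2RP/\Gamma$ positive tuples, and (1) gives (b). □

**Theorem 3.2** *Let $\varphi$ be a positive, computable, nondecreasing and unbounded function, and put $R(d)=2^{d/\varphi(d)}$. Unless FPT = W[1], the following task cannot be solved in time $f(d)m^{O(1)}$. Given $\sigma$ and a database without nulls that has an exact rule of support at least $\sigma$, find at most $R(d)$ rules, possibly overlapping, with joint support at least $\sigma/R(d)$ and joint confidence above $2^{-d}$.*

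**Proof.** Given $G$ and $k$, apply Lemma 3.1 with $a=k$, $\Delta=1$ and $q=193$. Then build $T_0$ with $s=4\rho$, and put $\sigma=P/m$. The number of attributes is $d=2D=128\rho\cdot193^k$.

Choose $\rho$, computably from $k$, so that $\varphi(d)\ge7\cdot193^k$. Then $R(d)^2<2^{40\rho}=2^{10s}$. Since $Q^\rho\le g(\rho)\,n$, the construction takes time $g'(k)n^{O(1)}$ for a computable $g'$.

If $G$ has a $k$-clique, there is an exact rule of support $\sigma$. Otherwise Lemma 3.2(a) shows that no valid output exists. Running the algorithm for its allotted time and checking the output therefore puts Clique in FPT. □

In particular, the maximum box problem has a polynomial time $2^{\varepsilon d}$-approximation for every fixed $\varepsilon>0$, because the pieces of an exact rule are exact. Under the assumption of Theorem 3.2, it has no $2^{d/\varphi(d)}$-approximation even in time $f(d)m^{O(1)}$.

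## 4 Sparse databases

A family of databases is *sparse* if, for some constant $K$, each tuple has at most $K\log d$ non-null values. For boolean attributes, [1] solves this case exactly in logarithmic space. For numeric attributes the answer is different.

**Theorem 4.1** *Fix a sparse family and $\delta>0$. On feasible instances one can find, in polynomial time, a disjoint set of at most $d^\delta$ rules with support at least $\sigma$ and confidence at least $c$.*

*Let $\varphi$ be as in Theorem 3.2. Unless FPT = W[1], there is no polynomial time $d^{1/\varphi(d)}$-approximation for databases with at most $\log d$ non-null values per tuple.*

**Proof.** (*Algorithm*) A feasible rule covers some tuple, and it uses only attributes that are not null in that tuple. For each tuple, project the database on those attributes and apply Corollary 3.1(i) with $\varepsilon=\min\{1,\delta/K\}$.

(*Hardness*) Take an input to the task of Theorem 3.2 with $d_0\ge2$ attributes. Add attributes that are null everywhere until there are $d=2^{d_0}$. Rules that use them have empty extent. Since $d^{1/\varphi(d)}=2^{d_0/\varphi(2^{d_0})}$, Theorem 3.2 applies. □

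## 5 Fixed schema complexity

For a fixed schema all our problems are polynomial. We now determine the degree of the polynomial.

**Definition 5.1** Let $\alpha(d,R)$ be the infimum of all $\alpha\ge1$ such that databases with $d$ numeric attributes have an $R$-approximation running in time $O(m^\alpha)$. Define $\alpha_1(d,R)$ in the same way for instances with $c=1$.

For exact rules it is enough to find one large piece of the optimal extent. Sampling then removes the logarithmic factor from Corollary 3.1.

**Lemma 5.1** *Let $C\ge2$ be an integer. If some exact rule covers $p$ tuples, then an exact rule covering at least $p\,2^{-O(d/C+\log C)}$ tuples can be found deterministically in time $f(d,C)m^{O(C)}$.*

**Proof.** Arrange the non-null values of each attribute on a circle, in increasing order. The atomic conditions select exactly the arcs. Let $B^*$ be the exact rule. Given a sample of tuples from $T_{B^*}$, the *tightening* of a condition of $B^*$ is the shortest subarc of its arc that contains the sampled values. Both ends of this subarc are sampled values.

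We proceed in $r=\lceil\log C\rceil$ stages. Before stage $j$ we have a rule $B_j$ made of tightenings, and the set $J_j$ of attributes of $B^*$ not yet used in $B_j$. Its size $d_j$ is at most $\lceil d/2^j\rceil$. Put $U_j=T_{B^*}\cap T_{B_j}$. Initially $B_0$ is empty.

Let $C_j=16+\lceil C/(j+1)^2\rceil$. Draw a sample of $C_j$ tuples and one further tuple $t$, independently and uniformly from $U_j$. Let $Z(t)\subseteq J_j$ be the set of attributes whose tightening rejects $t$. Rejection requires $t$ to be strictly first or strictly last on the arc among the $C_j+1$ tuples. By symmetry this has probability at most $2/(C_j+1)$.

By averaging and Markov's inequality, there is a sample for which at least half of the tuples $t\in U_j$ satisfy

$$|Z(t)|\le z_j:=4d_j/C_j\le d_j/4.$$

A uniformly random subset $J_{j+1}\subseteq J_j$ of size $\lceil d_j/2\rceil$ contains such a set $Z(t)$ with probability at least $4^{-z_j}$. Form $B_{j+1}$ by adding to $B_j$ the tightenings on $J_j\setminus J_{j+1}$. For some choice of $J_{j+1}$ we get $|U_{j+1}|\ge4^{-z_j}|U_j|/2$. Moreover,

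$$\sum_{j<r}z_j\le\frac{4d}C\sum_{j\ge0}\frac{(j+1)^2}{2^j}+\frac r4=O(d/C+\log C).$$

At the end, $d_r\le\lceil d/C\rceil$. Within $T_{B_r}$, the set $U_r$ is the extent of a rule on $J_r$. If $d_r=0$, the rule $B_r$ is as required. Otherwise apply Theorem 3.1(a) to $T_{B_r}$ and the attributes $J_r$, with $L=d_r$. In time $2^{O(d)}m^{O(1)}$ it lists a piece of $U_r$ of size at least $(4e)^{-d_r}|U_r|$. Conjoined with $B_r$, this piece is an exact rule of the required support.

The algorithm tries all samples, all choices of arc ends among the sampled tuples, and all sets $J_j$. It returns the best exact rule found. Since $\sum_jC_j=O(C)$, there are $f(d,C)m^{O(C)}$ possibilities. □

**Theorem 5.1** *Fix $0<\gamma<1$. For all sufficiently large $d$ and all $\varepsilon$ with $d^{\gamma-1}\le\varepsilon\le1$,*

$$\Omega(\kappa/\varepsilon)\ \le\ \alpha_1(d,2^{\varepsilon d})\ \le\ O(1/\varepsilon),$$

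$$\Omega(\kappa\,\ell(\varepsilon))\ \le\ \alpha(d,2^{\varepsilon d})\ \le\ O(\ell(\varepsilon)).$$

*The implied constants depend only on $\gamma$, and the upper bounds are attained by algorithms that return one rule. In particular, if $\kappa>0$, both exponents are determined up to a constant factor.*

**Proof.** Put $R=2^{\varepsilon d}$.

(*Upper bounds*) For $\alpha$, use Corollary 3.1(ii) with $\varepsilon/2$ and $\eta=1/2$. For $\alpha_1$, use Lemma 5.1 with $C=\lceil K/\varepsilon\rceil$, where $K$ is a large constant. The term $\log C$ is negligible because $\varepsilon d\ge d^\gamma$.

(*Lower bounds*) Both exponents are at least $1\ge\kappa$. We may therefore assume that $\varepsilon$ is below a small constant depending on $\gamma$.

Apply Lemma 3.1 with the following parameters:

- $\rho=1$ and $a=\lceil2/\gamma\rceil$;
- $\Delta$ is the largest integer with $128\,(128(\Delta+2))^a\le d$;
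- $q$ is a prime with $64(\Delta+2)<q\le128(\Delta+2)$;
- $k=\binom{a+\Delta}a$.

Then $2D\le d$. Both $D$ and $k$ are at least $\delta d$ for some $\delta=\delta(\gamma)>0$. The nogoods have size at most $d^{\gamma/2}$, and $Q=O(n)$ for fixed $d$.

We use Lemma 3.2 with an integer $s$ between $d^{\gamma/2}$ and $D/8$, and put $\sigma=P/m$. We pad the database to $d$ attributes with constant ones. Suppose that $s$ is chosen so that the instance is feasible when $G$ has a $k$-clique, and has no $R$-solution otherwise. An $R$-approximation with exponent $\alpha\ge1$ then detects $k$-cliques in time $n^{O(s\alpha)}$. Hence

$$\alpha=\Omega(\mathrm{cl}(k)/s)=\Omega(\kappa d/s).\tag{2}$$

For $\alpha_1$, take $T_0$, $c=1$ and $s=\lceil\varepsilon d/4\rceil$. This $s$ lies in the required range, and $2^{10s}>R^2$. So Lemma 3.2(a) excludes an $R$-solution when there is no clique, and (2) gives $\Omega(\kappa/\varepsilon)$.

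For $\alpha$, take $T_1$, $c=1/2$ and $s=\lceil6d/\ell(\varepsilon)\rceil$. For large $d$,

$$d^{\gamma/2}\le s\le7d/\ell(\varepsilon)\le7\varepsilon d.$$

For small $\varepsilon$ it follows that $D/(4s)\ge\delta/(28\varepsilon)\ge(2/\varepsilon)^{1/2}\ge2$. Thus $s\le D/8$, and

$$(D/4s)^s\ge2^{3\varepsilon d}>2R^2.$$

Since $c/2\ge2^{1-s}$, Lemma 3.2(b) excludes an $R$-solution when there is no clique. Now (2) gives $\Omega(\kappa\,\ell(\varepsilon))$. □

The exponents can only grow as $R$ decreases. So if $\kappa>0$, every constant factor approximation needs time $m^{\Omega(d^{1-\gamma})}$ for each fixed $\gamma>0$, even for exact rules.

Constant-depth circuits are used in [1] to measure how well rule induction parallelizes. In that model our lower bounds need no assumption.

**Theorem 5.2** *Let $\gamma,d,\varepsilon$ be as in Theorem 5.1. Suppose that constant-depth AND, OR, NOT circuits of unbounded fan-in and size $O(m^\alpha)$, with $\alpha\ge1$, accept all feasible instances and reject all instances without a $2^{\varepsilon d}$-solution. Then $\alpha=\Omega(\ell(\varepsilon))$. If this is required only for $c=1$, then $\alpha=\Omega(1/\varepsilon)$.*

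**Proof.** Rossman [17] proved that, for each fixed $k$, constant-depth circuits for $k$-Clique cannot have size $O(n^{k/4})$. So (2) holds with $k/4$ in place of $\mathrm{cl}(k)$, provided the reduction is computed by constant-depth circuits of size $n^{O(s)}$.

Reserve $M$ negative tuples for every point with at most $3s$ non-blank positions. Fill them with that point if it is forbidden, and with the forbidden point $(Q,Q,0,\dots,0)$ otherwise. Extra copies of a forbidden point do not affect Lemma 3.2. Now $m$ and $\sigma$ depend only on $n$. Whether a point is forbidden is either a constant or a disjunction of negated adjacency bits. Each bit of the instance is therefore a constant, such a disjunction, or its negation. □

## 6 Further complexity results

We now ask which features of the atomic conditions cause hardness.

**Definition 6.1** A *set system* is a finite set of values with a family of subsets, called its conditions. A *hereditary language* $\mathcal L$ is a class of set systems closed under isomorphism, deletion of conditions and deletion of values. In an instance over $\mathcal L$, each attribute comes with an explicitly listed system from $\mathcal L$, which supplies its atomic conditions. The input length is denoted by $\|T\|$.

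**Definition 6.2** The following systems have values $\{0,\dots,n\}$ and conditions $S_1,\dots,S_n$:

- the *exclusion* system $E_n$, with $S_j=\{0,\dots,n\}\setminus\{j\}$;
- the *wildcard* system $W_n$, with $S_j=\{0,j\}$;
- the *order* system $O_n$, with $S_j=\{0,\dots,j\}$.

A language *contains* $E$ if it includes every $E_n$, and likewise for $W$ and $O$.

The next lemma is a form of the known results on unavoidable traces [2].

**Lemma 6.1** *If $\mathcal L$ contains neither $W$ nor $O$, there is an $h$ such that no system in $\mathcal L$ has $h$ conditions with a common value whose successive unions strictly increase. If $\mathcal L$ does not contain $E$ either, then the number of conditions containing any one value is bounded.*

**Proof.** Take a long sequence of conditions with a common value, and values $x_j\in S_j\setminus\bigcup_{i<j}S_i$ for $j\ge2$. By Ramsey's theorem, on a long subsequence the statement $x_i\in S_j$ is true for all $i<j$ or false for all $i<j$. With the common value as 0, this gives a large $O_n$ or $W_n$. This proves the first claim.

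Similarly, suppose there are values $y_j\in\bigcap_{i<j}S_i\setminus S_j$. Ramsey's theorem gives a large $E_n$ or $O_n$. So, under the second hypothesis and for $h$ large enough, there are no $h$ conditions with a common value and strictly decreasing intersections either.

Now suppose that $4^h$ distinct conditions share a value. Repeat the following $2h$ times. Pick a value on which the remaining conditions disagree, keep the larger side, and set aside one condition from the other side. In at least $h$ steps the kept side contains the chosen value, or in at least $h$ steps it omits it. In reverse order, the conditions set aside in those steps have strictly decreasing intersections or strictly increasing unions. This is a contradiction. □

**Theorem 6.1** *Let $\mathcal L$ be a hereditary language, and take $d$ as the parameter.*

1. *If $\mathcal L$ contains none of $E,W,O$, then feasibility is in FPT.*
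2. *If $\mathcal L$ contains $E$ but neither $W$ nor $O$, then feasibility is W[1]-hard. However, for $0<\eta<1$, a rule with support at least $(1-\eta)\sigma$ and confidence at least $(1-\eta)c$ can be found on feasible instances in time $f(d,\eta)\|T\|^{O(1)}$.*
3. *If $\mathcal L$ contains $W$ or $O$, then for every fixed $0<\eta<1/2$ it is W[1]-hard to distinguish databases with a rule of confidence at least $1-\eta$ from those in which no rule has confidence above $\eta$.*

**Proof.** (*Algorithms*) In case 1, try every tuple and every rule that covers it. By Lemma 6.1 there are $2^{O(d)}m$ possibilities.

In case 2 we branch on counterexamples, in the manner of [8, 11]. Let $B^*$ be a feasible rule with extent $U$, and put $\delta=\eta/(2d)$. Try all choices for the set $J$ of its attributes and for a tuple $t\in U$. For $i\in J$, let $\mathcal G_i$ initially consist of the conditions on $A_i$ that $t$ satisfies.

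At each node of the search, let $Y$ be the set of tuples that satisfy at least one member of every $\mathcal G_i$. Call a condition *light* if it rejects at most $\delta|Y|$ tuples of $Y$ and at most $\delta|Y^+|$ tuples of $Y^+$. If every $\mathcal G_i$ has a light member, record a rule made of one light member from each.

Next, the greedy hitting set algorithm gives sets $Z_i\subseteq Y$, of size $O(\delta^{-1}\log\|T\|)$, such that every member of $\mathcal G_i$ that is not light rejects a tuple of $Z_i$. For each $i$ and each $z\in Z_i$, recurse with $\mathcal G_i$ replaced by its members that reject $z$, if there are any.

Such a step strictly shrinks the union of $\mathcal G_i$. If this happened $h$ times for one attribute, we could choose at each step a condition that accepts $z$. In reverse order, these conditions would have strictly increasing unions, contrary to Lemma 6.1. The depth is therefore at most $dh$. The time bound follows because $(\log x)^{dh}\le g(d)\,x$.

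As long as some condition of $B^*$ is not light, some branch retains all conditions of $B^*$. We thus reach a node where they are all light. There $U\subseteq Y$ and $|U|\ge(1-d\delta)|Y|$. The rule recorded at that node has its extent within $Y$, and covers at least $(1-d\delta)|Y^+|\ge(1-d\delta)|U^+|$ positive tuples. Its support and confidence are thus at least $(1-d\delta)^2\ge1-\eta$ times those of $B^*$.

(*Hardness*) For $E$ and $W$ we reduce from Multicoloured Independent Set. Let the graph have $n$ vertices and nonempty classes $V_1,\dots,V_k$, with edges only between classes. Attribute $A_i$ has values $\{0\}\cup V_i$. The only positive tuple is the all-zero tuple. The *tuple of an edge* has its endpoints in their two attributes and 0 elsewhere.

For $E$, make the tuple of each edge negative. For each vertex $u$, add $n-\deg u$ negative tuples whose only nonzero value is $u$. Every rule covers the positive tuple and rejects at most $kn$ negative ones. It rejects exactly $kn$ if and only if it excludes $k$ pairwise nonadjacent vertices. So we may take $\sigma=1/m$ and $c=1/(m-kn)$, and answer no if $m\le kn$.

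For $W$, use $\lceil1/\eta\rceil$ negative copies of the tuple of each edge. A multicoloured independent set gives an exact rule. If there is none, take any rule and complete its choice of vertices arbitrarily to one per class. Two of these vertices are adjacent, and the rule covers the tuple of that edge. Its confidence is therefore at most $\eta$.

For $O$, build $T_0$ as in Theorem 3.2, but with $\rho$ a large constant depending on $\eta$. Give every attribute the system $O_Q$, and add $\lceil2^{-5s}P\rceil$ negative all-zero tuples. Every rule covers them. If there is a clique, the rule exhibited in Lemma 3.2 is available, and its confidence is at least $1-2^{-5s}-1/P$. Otherwise Lemma 3.2(a) with $R=1$ bounds the confidence of every rule by $\max\{4^{-D},2^{-5s}\}$. □

**Corollary 6.1** *For categorical attributes with the conditions $A=u$ and $A\ne u$, with or without nulls, feasibility is W[1]-hard and has the approximation scheme of case 2.*

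**Proof.** After any deletion of values, a categorical condition contains at most one value or misses at most two, namely $u$ and the null. So the hereditary closure of these systems omits $W_4$ and $O_4$, and the scheme applies.

For hardness, take the reduction for $E$ and add a second positive tuple $(0',\dots,0')$, where $0'$ is a new value. Put $\sigma=2/m$. Both positive tuples must then be covered, which rules out all equalities and the conditions $A\neq0$ and $A\ne0'$. The same argument applies with $c=2/(m-kn)$, answering no if $m-kn<2$. □

Case 3 does not contradict Corollary 3.1. A hereditary language that contains $O$ allows attributes with one-sided thresholds only, whereas our decomposition needs all intervals.

## 7 Conclusions

For rules with a prescribed head, the fixed schema problem separates categorical from quantitative attributes. With categorical attributes, $d$ can be taken out of the exponent at an arbitrarily small loss. With numeric attributes the loss is exponential in $d$ unless FPT = W[1], and Theorem 5.1 gives the cost of lowering its base. Figure 1 collects the results.

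Three questions remain open. For constant loss, the exponent lies between $\Omega(\kappa d^{1-\gamma})$ and $O(d)$. For overlapping rule sets and confidence below 1, our reduction gives only $\Omega(\kappa/\varepsilon)$, so overlap might remove the logarithmic factor. Finally, the improvement index mentioned in [1] is not determined by the profile, and Theorem 3.1 does not cover it.

| Attributes | Guarantee | Complexity | Assumption for the lower bound | Reference |
|---|---|---|---|---|
| numeric | loss $2^{\varepsilon d}$, $\varepsilon$ fixed | FPT; polynomial without nulls | | Cor. 3.1 |
| numeric | loss $2^{d/\varphi(d)}$ | not FPT | FPT $\ne$ W[1] | Th. 3.2 |
| numeric, sparse | loss $d^{\delta}$, $\delta$ fixed | polynomial | | Th. 4.1 |
| numeric, sparse | loss $d^{1/\varphi(d)}$ | not polynomial | FPT $\ne$ W[1] | Th. 4.1 |
| numeric, $c=1$ | loss $2^{\varepsilon d}$, $d^{\gamma-1}\le\varepsilon\le1$ | $m^{\Theta(1/\varepsilon)}$ | $\kappa>0$ | Th. 5.1 |
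| numeric | loss $2^{\varepsilon d}$, $d^{\gamma-1}\le\varepsilon\le1$ | $m^{\Theta(\varepsilon^{-1}\log(2/\varepsilon))}$ | $\kappa>0$ | Th. 5.1 |
| categorical | both indices within $1-\eta$ | FPT | | Cor. 6.1 |

Figure 1: Summary of results. The function $\varphi$ is as in Theorem 3.2.
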